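\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\opn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{Polynomial-Time Learning of Observable Hidden-State Generators, with Noisy Labels or None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider generators of discrete sequences that carry an evolving hidden state. Each training sample has one noisy label of that state, produced by an unknown confusion matrix. Transition probabilities may be any bounded linear functions of known features of the history, which includes all finite-state models. We give an algorithm that learns the distribution of the sequence in total variation, in polynomial time, whenever the posterior of the state is a polynomially bounded linear function of the posterior of the label, up to a small inverse-polynomial error. No rank, mixing or separation condition is placed on the transitions, and the confusion matrix need not be invertible.

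The label may be a piece of the sequence itself. It follows that a hidden Markov model with $m$ states, $K$ symbols and length $T$ can be learned to error $\epsilon$ from unlabeled independent samples in time $\poly(m,K^\ell,T,\kappa,1/\epsilon)$, provided that the channel from the state to the next $\ell$ symbols shrinks $\ell_1$ norms by at most a factor $\kappa$. Earlier polynomial-time guarantees known to us need a further condition on the transitions, or query access. We show that under this condition alone, statistics fixed in advance must be exponentially numerous or exponentially precise. Our learner outputs an autoregressive sampler, which need not be a hidden Markov model. When the confusion matrix is well conditioned and every state has approximate anchors, we also recover the clean labeled distribution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Thekumparampil, Khetan, Lin and Oh \cite{TKLO18} train a conditional generator on noisy labels by matching corrupted real data with corrupted generated data. They justify this with the approximation bound
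\begin{align}
\tv(P,Q)\;\le\;\opn{C^{-1}}_\infty\;\tv(\widetilde P,\widetilde Q)\,,
\label{eq:source}
\end{align}
where $C$ is the confusion matrix and a tilde marks a distribution whose label has passed through $C$. Their experiments suggest that little is lost when $C$ is unknown. The bound says that a good match is worth finding. It does not say that one can be found efficiently, and when $C$ is unknown the loss cannot be de-biased.

We show that a bound of this kind is enough for a polynomial-time algorithm, even with $C$ unknown. We work with sequential generators in which the class is a state that changes as the sample is produced. Without labels, such generators can encode noisy parities and are believed to be hard to learn \cite{KMRRSS94,MR06}. The evolving state also has a useful consequence. The next few symbols of a sequence are themselves a noisy label of its current state, with an unknown confusion matrix. A theorem about unknown label noise therefore becomes a theorem about unsupervised learning.

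Formally, a {\em hidden-state generator} produces symbols $X_1,\ldots,X_T$ in an alphabet $\cX$ of size $K\ge2$, and states $Y_0,\ldots,Y_T$ in arbitrary finite sets. It follows the rule
\begin{gather}
\PP(X_t=x_t,\,Y_t=y'\mid X_{<t}=x_{<t},\,Y_{t-1}=y,\,Y_{<t-1})=A_t(x_{\le t})_{y'y}\,,\nonumber\\
A_t(x_{\le t})=\sum_{j=1}^d\phi_{t,j}(x_{\le t})\,A_{t,j}\,,\qquad \opn{A_{t,j}}_1\le L\,.
\label{eq:model}
\end{gather}
The features $\phi_{t,j}:\cX^t\to[-1,1]$ are known and may depend on the whole history. The matrices $A_{t,j}$ and the law of $Y_0$ are unknown. Taking the features to be the $K$ indicators of $x_t$ gives every finite-state model, with $L=1$. Taking the matrices to be diagonal gives a fixed class, as in \cite{TKLO18}.

A {\em noisy label} $\tY_t\in[N]$ satisfies $\PP(\tY_t=z\mid X_{\le t},Y_t=y)=(C_t)_{yz}$, where $C_t$ is an unknown row-stochastic matrix. For each $t$, the learner receives independent copies of $(X_{\le t},\tY_t)$. No sample needs to carry more than one label.

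\bigskip\noindent
{\bf Our contributions.}
We introduce one algorithm, {\em spliced matching} (Section~\ref{sec:algo}), and apply it in two settings.

First, with noisy labels, it learns the law of every $(X_{\le t},\tY_t)$ in polynomial time if the state posterior can be approximately decoded from the label posterior by a bounded linear map (Theorem~\ref{thm:main}). The map is unknown and is never estimated. It exists whenever $\opn{C_t^{-1}}_\infty$ is polynomial. For polynomially many states, it also exists whenever an inequality like \eqref{eq:source} holds on combinations of posteriors, even with a H\"older exponent (Theorem~\ref{thm:bound} and Remark~\ref{rem:holder}). With a common well-conditioned confusion matrix and approximate anchors, we recover the clean labeled distribution as well (Theorem~\ref{thm:clean}).

Secondly, with no labels, it learns every hidden Markov model (HMM) whose state is observable, with polynomial conditioning, from a constant number of the following symbols. Observability from the preceding symbols works equally well, and the result extends to low-rank distributions (Theorem~\ref{thm:hmm}). The transition matrices may be singular, deterministic or time-varying. No polynomial family of moments fixed in advance and known to inverse-polynomial accuracy can give this guarantee (Theorem~\ref{thm:lower}).

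\bigskip\noindent
{\bf Related work.}
For a known channel, unbiased losses are developed in \cite{NDRT13,vRW15}, and noise-corrected generative models in \cite{BPD18,TKLO18,Na24}. For an unknown channel, anchor and irreducibility conditions identify the noise \cite{PRMNQ17,KBS19}, and so does the geometry of the noisy posteriors \cite{Li21,BIPP26}. Methods of the second kind start from an estimate of the noisy posterior. For the generators in \eqref{eq:model}, computing that estimate is the difficult step.

Spectral algorithms learn HMMs in polynomial time when both the emission and the transition matrices are well conditioned \cite{MR06,HKZ12}. Their extensions use longer windows, and assume either a well-conditioned block of the past-by-future probability matrix or structure in the transitions \cite{HGKD16,SKLV17}. Observability alone is a standard assumption in reinforcement learning. There it gives polynomial sample complexity through computationally inefficient algorithms \cite{JKKL20,LCSJ22}. For one-step observability, Golowich, Moitra and Rohatgi \cite{GMR22} obtain quasi-polynomial time, with an exponent polynomial in the conditioning. These works also solve a control problem, which we do not address. General low-rank distributions can be learned efficiently from {\em conditional} samples \cite{KKMZ23,LM25}. We know of no earlier polynomial-time guarantee from independent samples under observability alone.

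Our proof borrows several ideas. Representing a state by predictions of future events is due to work on observable operators and predictive states \cite{Jaeger00,LSS01}, and future symbols serve as regression targets in \cite{HDG15}. Our update is the boosting step of \cite{TTV09,HKRR18}, with tests that depend on the current prediction as in low-degree multicalibration \cite{GKSZ22}. Our trimming step is the outlier removal of \cite{BFKV98,DV04}. Golowich, Liu and Shetty \cite{GLS25}, working with logit queries, control error growth by solving for all states along a trajectory at once. We achieve a similar effect from independent samples, by splicing real prefixes to generated suffixes.

\bigskip\noindent
{\bf Notation.}
For a matrix, $\opn{\cdot}_1$ is the largest absolute column sum and $\opn{\cdot}_\infty$ is the largest absolute row sum. We use the column vectors
\[
u_t(x_{\le t})=\PP(X_{\le t}=x_{\le t},Y_t=\cdot)\,,\qquad
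p_t(x_{\le t})=\PP(X_{\le t}=x_{\le t},\tY_t=\cdot)\,.
\]
Thus $u_t=A_tu_{t-1}$ and $p_t=C_t^\top u_t$. We write $P(x_{\le t})$ for the probability of a prefix. The target error is $\epsilon\in(0,1)$, the parameters $L$ and $\kappa$ are at least $1$, and
\[
R=KNdT/\epsilon\,.
\]
The learner is given the numerical parameters in each statement. An arithmetic operation, a random draw or a feature evaluation has unit cost. The letter $c$ denotes a sufficiently large absolute constant, which may differ between statements.

\section{Our architecture: spliced matching}
\label{sec:algo}

We build an autoregressive generator $Q(x_{\le t})=\prod_{s\le t}q_s(x_s\mid x_{<s})$ one position at a time. At stage $n$, strictly positive kernels $q_1,\ldots,q_{n-1}$ have been fixed. Set $r_t=q_t$ for $t<n$ and $r_n=1/K$. Let $\mu=\prod_{t\le n}r_t$ be the resulting distribution on $\cX^n$. The stage estimates the ratios
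\begin{align}
h_t(x)=p_t(x_{\le t})/\mu(x_{\le t})\in\reals^N\,,\qquad t=1,\ldots,n\,.
\label{eq:h}
\end{align}
These are nonnegative and satisfy $\E_\mu\|h_t\|_1=1$.

A {\em spliced sample} consists of a real pair $(X_{\le t},\tY_t)$ and a suffix $X'_{>t}$ drawn from $\mu(\cdot\mid X_{\le t})$. For every $g:\cX^n\to\reals$ and every label $z$,
\begin{align}
\E_\mu[\,g\,h_{t,z}\,]=\E\big[\,g(X_{\le t},X'_{>t})\,\mathbf 1\{\tY_t=z\}\,\big]\,.
\label{eq:splice}
\end{align}
Indeed, both sides equal $\sum_xp_t(x_{\le t})_z\,\mu(x_{>t}\mid x_{\le t})\,g(x)$. The identity is exact, however inaccurate the earlier kernels are.

We maintain a function $H=(H_1,\ldots,H_n):\cX^n\to\reals^{nN}$, initially zero. Each $H_t$ may depend on the {\em whole} sequence, although $h_t$ depends only on a prefix. A single index $i=(t,z)$ refers to a scalar coordinate of $H$ or $h$. Let $\omega(x)$ be the vector that lists the constant $1$, all the values $r_t(x_t\mid x_{<t})$, and all the features $\phi_{t,j}(x_{\le t})$, for $t\le n$. Define
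\[
\Xi[H](x)=\omega(x)\otimes(1,H(x))\,,
\]
and write $\Xi$ for $\Xi[H]$. The stage repeats the three steps below. The parameters $\alpha,b,\tau,\Gamma$ are set in Appendix~\ref{app:lemmas}, and every estimate uses fresh samples.

\bigskip\noindent
{\bf Trimming:}
Let $S_0=\{x:\|H(x)\|_\infty\le b\}$. For $k=0,1,\ldots$, compute a symmetric estimate $\widehat\Sigma_k$ of $\Sigma_k=\E_\mu[\mathbf 1_{S_k}\Xi\,\Xi^\top]+\tau I$, to spectral-norm error $\tau/4$, and set
\[
S_{k+1}=S_k\cap\{x:\Xi(x)^\top\widehat\Sigma_k^{-1}\Xi(x)\le\Gamma\}\,.
\]
Stop at the first $k$ with $\widehat\Sigma_{k+1}\succeq\widehat\Sigma_k/4$, and let $\chi$ be the indicator of $S_{k+1}$.

\bigskip\noindent
{\bf D-step:}
A discriminator is a pair $(i,g)$, where $i$ is a coordinate of $H$ and
\[
g=-{\rm sign}(H_i)\qquad\text{or}\qquad g=\pm\,\chi\,\omega_j\,\Xi_{j'}/b\quad\text{for some }j,j'.
\]
In both cases $|g|\le1$. Its {\em advantage} is $\E_\mu[g\,(h_i-H_i)]$. Use \eqref{eq:splice} to estimate every advantage to error $\tau$.

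\bigskip\noindent
{\bf G-step:}
If some estimate is at least $2\tau$, choose one such discriminator, replace $H_i$ by $H_i+\tau g$, and return to the trimming step. Otherwise put $v_z(x)=\max\{H_{n,z}(x),0\}+\alpha/N$ and end the stage with
\begin{align}
\widehat k_n(a,z\mid x_{<n})=\frac{v_z(x_{<n},a)}{\sum_{a',z'}v_{z'}(x_{<n},a')}\,.
\label{eq:kernel}
\end{align}
The new kernel $q_n(a\mid x_{<n})$ is the marginal of $\widehat k_n$ on $a$. The label predictor $\widehat\eta_n(x_{<n},a)$ is its conditional law of $z$ given $a$.

\bigskip\noindent
{\bf Theoretical motivation for spliced matching.}
Suppose that the $C_t$ are invertible. Then the true ratios obey
\[
r_t\,C_t^{-\top}h_t=A_t\,C_{t-1}^{-\top}h_{t-1}\,.
\]
This is a linear relation among the coordinates of $\Xi[h]$, with unknown constant coefficients. When no discriminator has an advantage, $\Xi[H]$ is nearly orthogonal to $\Xi[h]-\Xi[H]$. So if $\langle a,\Xi[h]\rangle$ vanishes, then
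\[
\E_\mu\langle a,\Xi[H]\rangle^2=\E_\mu\big[\langle a,\Xi[H]\rangle\,\langle a,\Xi[H]-\Xi[h]\rangle\big]\approx0\,.
\]
In other words, $H$ inherits every linear relation that $h$ satisfies. The relations above, together with the initial condition, determine $h$. Errors in them propagate through the true stochastic matrices, so they add up instead of multiplying. Each stage re-estimates all of $h_1,\ldots,h_n$, and hence its accuracy does not depend on that of earlier stages.

\section{Theoretical Analysis of spliced matching}
\label{sec:theory}

\subsection{Learning with an unknown confusion matrix}

\begin{assume}[Linear decodability]
\label{as:decode}
For each $1\le t<T$, there is a matrix $B_t$ with $\opn{B_t}_1\le L$ and
\[
\sum_{x\in\cX^t}\|u_t(x)-B_t\,p_t(x)\|_1\le\zeta\,.
\]
\end{assume}

The sum is the expected $\ell_1$ error made in decoding the posterior of $Y_t$ from the posterior of $\tY_t$. If $\opn{C_t^{-1}}_\infty\le L$, the assumption holds with $B_t=C_t^{-\top}$ and $\zeta=0$. In general $B_t$ only has to work on the posteriors that occur, so there may be many more states than label values.

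\begin{theorem}
\label{thm:main}
Suppose that a generator of the form \eqref{eq:model} satisfies Assumption~\ref{as:decode} with $\zeta\sqrt{\log 2L}\le R^{-c}$. For every $\delta\in(0,1)$, spliced matching uses $(RL)^{O(1)}\log(2/\delta)$ samples and time. With probability at least $1-\delta$, its output satisfies
\begin{align}
\frac12\sum_{x\in\cX^t}\big\|Q(x)\,\widehat\eta_t(x)-p_t(x)\big\|_1\le\epsilon\qquad\text{for all }1\le t\le T.
\label{eq:guarantee}
\end{align}
In particular $\tv(P,Q)\le\epsilon$. One can sample from $Q$, and evaluate $Q$ and $\widehat\eta_t$, in time $(RL)^{O(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The number of states does not appear in the bound. The norm $L$ of the decoder enters the running time polynomially, but it enters the tolerated error $\zeta$ only through $\sqrt{\log 2L}$. We can therefore afford a much larger decoder in exchange for a more accurate one. The next result uses this freedom.

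\subsection{From approximation bounds to algorithms}

Consider the following weak form of \eqref{eq:source}. For all $1\le t<T$ and all $w:\cX^t\to\reals$ with $\E\,w(X_{\le t})^2\le1$,
\begin{align}
\Big\|\sum_xw(x)\,u_t(x)\Big\|_1\;\le\;\kappa\,\Big\|\sum_xw(x)\,p_t(x)\Big\|_1+\xi\,.
\label{eq:reverse}
\end{align}

\begin{theorem}
\label{thm:bound}
Consider a generator of the form \eqref{eq:model} in which, for each $t$, the vectors $u_t(x)$ span a space of dimension at most $m$. Suppose that \eqref{eq:reverse} holds with $\xi\sqrt{\log2\kappa L}\le(mR)^{-c}$. Then spliced matching achieves \eqref{eq:guarantee} with probability at least $1-\delta$, using $(mR\kappa L)^{O(1)}\log(2/\delta)$ samples and time.
\end{theorem}

\begin{remark}
\label{rem:holder}
Fix $\theta\in(0,1]$. Theorem~\ref{thm:bound} remains true if the right side of \eqref{eq:reverse} is replaced by $\kappa\|\sum_xw(x)p_t(x)\|_1^\theta$. The exponent in the running time then depends on $\theta$.
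\end{remark}

Both statements are proved in Appendix~\ref{app:bound}.

\subsection{Recovering the clean labels}

An unknown confusion matrix is not identifiable in general. For example, if the states are independent of the data, we observe only the marginal law of each noisy label. We use a standard sufficient condition. The generator has {\em $(\beta,\pi)$-anchors} if, for each state $y$, there is a time $t\ge1$ at which $\PP(Y_t=y\mid X_{\le t})\ge1-\beta$ holds with probability at least $\pi$.

\begin{theorem}
\label{thm:clean}
Consider a generator of the form \eqref{eq:model} with states and labels in $[m]$. Suppose that all labels use the same unknown matrix $C$, with $\opn{C^{-1}}_\infty\le\kappa$, and that there are $(\beta,\pi)$-anchors with $\beta\le(\epsilon/(2m\kappa T))^c$. With $\poly(R,L,\kappa,1/\pi)$ samples and time, and with probability at least $0.9$, one can build samplers within total variation $\epsilon$ of the following laws, up to one permutation of $[m]$:
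\begin{itemize}
\item[1.] the clean law of $(X_{\le t},Y_t)$, for every $1\le t\le T$;
\item[2.] the clean law of $(X_1,\ldots,X_T,Y_0,\ldots,Y_T)$, if for every $t$ we also have samples of $(X_{\le t},\tY_{t-1},\tY_t)$ in which the two labels are corrupted independently.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:clean}. For a fixed class, the first item recovers the clean labeled distribution sought in \cite{TKLO18}. In the second item there are $m^{T+1}$ label sequences. Treating each as one class would put the factor $\opn{C^{-1}}_\infty^{T+1}$ into \eqref{eq:source}.

\section{Our second setting: no labels}
\label{sec:nolabel}

Every distribution on $\cX^T$ is a hidden-state generator whose state is the part of the sequence still to be emitted. The next $\ell$ symbols are a label of this state. There are exponentially many states, and the confusion matrix is far from invertible, but Theorems~\ref{thm:main} and \ref{thm:bound} allow both.

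The {\em rank} of a distribution on $\cX^T$ is the largest rank, over $t$, of the matrix of probabilities with rows $x_{\le t}$ and columns $x_{>t}$. An HMM consists of a Markov chain $Z_1,\ldots,Z_T$ and symbols that are independent given the chain, with $X_t$ depending only on $Z_t$. Its transition and emission matrices may vary with $t$. Call a row-stochastic matrix $O$ {\em $\kappa$-observable} if $\|v\|_1\le\kappa\|O^\top v\|_1$ for all $v$.

\begin{theorem}
\label{thm:hmm}
Suppose that a distribution $P$ on $\cX^T$ satisfies one of the following conditions.
\begin{itemize}
\item[1.] It is generated by an HMM with at most $m$ states, and for every $t\le T-\ell+1$ the channel from $Z_t$ to $(X_t,\ldots,X_{t+\ell-1})$ is $\kappa$-observable.
\item[2.] It is generated by an HMM with at most $m$ states, and for every $t\ge\ell$ the channel from $Z_t$ to $(X_{t-\ell+1},\ldots,X_t)$ is $\kappa$-observable. States of probability zero are omitted.
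\item[3.] It has rank at most $m$, and for every $1\le t<T-\ell$ and every $w:\cX^t\to\reals$,
\[
\sum_{f\in\cX^{T-t}}\Big|\sum_xw(x)P(x,f)\Big|\;\le\;\kappa\sum_{f\in\cX^\ell}\Big|\sum_xw(x)P(x,f)\Big|\,.
\]
\end{itemize}
Then $P$ can be learned to total variation $\epsilon$, with probability at least $1-\delta$, from independent unlabeled sequences. The sample size and the time are $(mK^\ell T\kappa/\epsilon)^{O(1)}\log(2/\delta)$. The output can be sampled and evaluated in the same time.
\end{theorem}

The proof is in Appendix~\ref{app:hmm}. In the second case the learner is told to read the sequence backwards. For $\ell=1$, the first case covers every HMM with well-conditioned emission matrices, whatever its transitions. By Theorem~\ref{thm:bound} and Remark~\ref{rem:holder}, the third condition can be relaxed to an approximate or a H\"older inequality.

\section{Comparisons with spectral methods}
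\label{sec:compare}

Spectral methods estimate the expectations of a chosen family of statistics, typically the indicators of short strings, and then solve for the model. One might hope to obtain Theorem~\ref{thm:hmm} from a better analysis of such a method. The following result rules this out when the family is chosen in advance.

\begin{theorem}
\label{thm:lower}
Let $T$ be even and $K=4$. For any functions $g_1,\ldots,g_M:\cX^T\to[-1,1]$, there are distributions $P$ and $P'$ such that
\[
\tv(P,P')\ge\frac1{14\sqrt T}\qquad\text{and}\qquad\max_j|\E_Pg_j-\E_{P'}g_j|\le2M\,2^{-T/4}\,.
\]
Both satisfy condition 1 of Theorem~\ref{thm:hmm} with $m=8$, $\ell=2$ and $\kappa=T$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In these models the state is visible in the near future, but it is correlated with the past only through a long unknown parity. Spliced matching learns them in polynomial time because its statistics depend on what it has already learned.

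\section{Conclusion}

An approximation bound for a label channel shows that noisy data determine clean quantities. For sequential generators with transitions linear in known features, we have shown that such a bound also yields an efficient learner of the observed distribution, without knowledge of the channel. Reading future symbols as labels then removes the conditions on transitions from polynomial-time learning of observable HMMs.

The result has limitations. The polynomials are large, and we have not optimized them. The output is a general autoregressive model, and we do not know whether an HMM can be output efficiently under the same assumptions. The features must be known in advance, and our analysis says nothing about gradient training of a neural generator.

\appendix
\section*{Appendix}

\section{Notations and Lemmas}
\label{app:lemmas}

\subsection{Additional Notation}

At every stage, $\Xi$ has at most $D=(1+T(d+1))(1+NT)$ coordinates. We set, in this order,
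\begin{gather*}
\alpha=\frac{\epsilon}{T(K+2)}\,,\qquad
b=\frac{8NT}{\alpha}\,,\qquad
\gamma=\frac{\alpha^3}{4T^2DK}\,,\qquad
\tau=\frac1b\Big(\frac{\gamma}{8dNL^2}\Big)^2,\\
J=1+D\log_2(1+b^2/\tau)\,,\qquad
\Gamma=\frac{6DJ}{\alpha}\,.
\end{gather*}
Then $1/\gamma=R^{O(1)}$, $1/\tau=(RL)^{O(1)}$ and $\Gamma\le R^{O(1)}\log2L$. For large enough $c$, the hypothesis on $\zeta$ in Theorem~\ref{thm:main} gives
\begin{align}
4dNL^2\sqrt{b\tau}+2\sqrt{5\Gamma}\,\zeta\le\gamma\,.
\label{eq:budget}
\end{align}
In Lemmas~\ref{lem:trim}--\ref{lem:transfer} we fix a stage $n$ and suppose that all estimates have their prescribed accuracy.

\subsection{Supporting Lemmas}

\begin{lemma}[Trimming]
\label{lem:trim}
The trimming step makes at most $J$ removals, and the set it removes from $S_0$ has $\mu$-probability at most $\alpha/4$. Moreover, for every vector $a$ and every $x$,
\begin{align}
\chi(x)\,\langle a,\Xi(x)\rangle^2\le5\Gamma\,\big(\E_\mu[\chi\langle a,\Xi\rangle^2]+\tau\|a\|_2^2\big)\,.
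\label{eq:leverage}
\end{align}
\end{lemma}

\begin{proof}
Since $\Sigma_k\succeq\tau I$, we have $\frac34\Sigma_k\preceq\widehat\Sigma_k\preceq\frac54\Sigma_k$. Also $\Sigma_{k+1}\preceq\Sigma_k$. If the procedure does not stop at $k$, then some $v$ satisfies $v^\top\Sigma_{k+1}v<\frac5{12}v^\top\Sigma_kv$, and so $\det\Sigma_{k+1}\le\frac12\det\Sigma_k$. The diagonal entries of $\Sigma_0$ are at most $b^2+\tau$, and every eigenvalue of every $\Sigma_k$ is at least $\tau$. Hence the determinant halves at most $J-1$ times, and there are at most $J$ removals.

By Markov's inequality, each removal has probability at most ${\rm tr}(\widehat\Sigma_k^{-1}\Sigma_k)/\Gamma\le4D/(3\Gamma)$. The total is at most $\alpha/4$.

If the procedure stops at $k$ and $x\in S_{k+1}$, then Cauchy--Schwarz gives
\[
\langle a,\Xi(x)\rangle^2\le\Gamma\,a^\top\widehat\Sigma_ka\le4\Gamma\,a^\top\widehat\Sigma_{k+1}a\le5\Gamma\,a^\top\Sigma_{k+1}a\,.\qedhere
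\]
\end{proof}

\begin{lemma}[Termination]
\label{lem:stop}
Throughout the stage, $\|H(x)\|_\infty\le b+1$ for all $x$. The stage ends after at most $2(b+1)T/\tau^2$ updates. At its end, $\mu(\chi=0)\le\alpha/2$ and
\begin{align}
\big|\E_\mu\big[\chi\,\Xi_j\,(\Xi[h]-\Xi)_{j'}\big]\big|\le3b\tau\qquad\text{for all }j,j'.
\label{eq:orth}
\end{align}
\end{lemma}

\begin{proof}
A sign update replaces $|H_i(x)|$ by at most $\max\{|H_i(x)|,\tau\}$. Any other update changes $H(x)$ only where $\|H(x)\|_\infty\le b$, and by at most $\tau$. This proves the uniform bound.

Let $\Phi=\E_\mu[\|H\|_2^2-2\langle H,h\rangle]$. It starts at zero. It is always at least $-2(b+1)n$, because $\E_\mu\|h\|_1=n$. A discriminator used in an update has advantage at least $\tau$, so the update changes $\Phi$ by
\[
-2\tau\,\E_\mu[g(h_i-H_i)]+\tau^2\,\E_\mu g^2\le-\tau^2.
\]
This bounds the number of updates.

At the end, every advantage is at most $3\tau$. Each coordinate of $\Xi[h]-\Xi$ is either zero or of the form $\omega_j(h_i-H_i)$, which gives \eqref{eq:orth}. The sign discriminators give $\E_\mu|H_i|\le\E_\mu h_i+3\tau\le2$. Hence the complement of $S_0$ has probability at most $2nN/b\le\alpha/4$. Trimming removes at most another $\alpha/4$.
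\end{proof}

\begin{lemma}[Transfer of linear relations]
\label{lem:transfer}
At the end of the stage, every constant matrix $W$ satisfies
\[
\E_\mu\big[\chi\,\|W\Xi[H]\|_1\big]\le2\sqrt{b\tau}\sum_{y,j}|W_{yj}|+\sqrt{5\Gamma}\;\E_\mu\|W\Xi[h]\|_1\,.
\]
\end{lemma}

\begin{proof}
Let $a$ be a row of $W$. Put $s^2=\E_\mu[\chi\langle a,\Xi\rangle^2]+\tau\|a\|_2^2$ and $e=\E_\mu|\langle a,\Xi[h]\rangle|$. Write
\[
\E_\mu[\chi\langle a,\Xi\rangle^2]=\E_\mu\big[\chi\langle a,\Xi\rangle\langle a,\Xi-\Xi[h]\rangle\big]+\E_\mu\big[\chi\langle a,\Xi\rangle\langle a,\Xi[h]\rangle\big]\,.
\]
The first term is at most $3b\tau\|a\|_1^2$ by \eqref{eq:orth}. The second is at most $\sqrt{5\Gamma}\,s\,e$ by \eqref{eq:leverage}. Therefore $s^2\le4b\tau\|a\|_1^2+\sqrt{5\Gamma}\,s\,e$, which implies $s\le2\sqrt{b\tau}\|a\|_1+\sqrt{5\Gamma}\,e$. Now use $\E_\mu[\chi|\langle a,\Xi\rangle|]\le s$ and sum over the rows.
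\end{proof}

\begin{lemma}[Normalization]
\label{lem:norm}
Let $k$ be a probability vector, let $\lambda\ge0$, and let $v$ be nonnegative. Then
\[
\lambda\,\big\|v/\|v\|_1-k\big\|_1\le2\,\|v-\lambda k\|_1\,.
\]
If $v=0$, then $v/\|v\|_1$ may be taken to be any probability vector.
\end{lemma}

\begin{proof}
The left side is at most $\big|\lambda-\|v\|_1\big|+\|v-\lambda k\|_1$, and the first of these terms is at most the second.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first suppose that all estimates are accurate, and account for sampling at the end. The main step is the following lemma.

\begin{lemma}
\label{lem:stage}
For any strictly positive kernels $q_1,\ldots,q_{n-1}$, stage $n$ ends with
\[
\mu\big(\|H_n-h_n\|_1>\alpha\big)\le\alpha\,.
\]
\end{lemma}

\begin{proof}
Within this proof, replace $(A_n,B_n,u_n)$ by $(C_n^\top A_n,\,I,\,p_n)$. This treats the label at time $n$ as the last state. It preserves the form \eqref{eq:model} and the recursion $u_t=A_tu_{t-1}$, and Assumption~\ref{as:decode} now holds for all $1\le t\le n$. Since the $A_t$ are transition probabilities,
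\begin{align}
\sum_{x_t}\|A_t(x_{<t},x_t)\,v\|_1\le\|v\|_1\qquad\text{for all }x_{<t}\text{ and }v.
\label{eq:contract}
\end{align}

{\em Step 1: the recursion nearly holds for $H$.}
Set $U_0=u_0$ and $U_t=B_tH_t$ for $t\ge1$. Define the residuals
\[
\rho_t=r_tU_t-A_tU_{t-1}\,,\qquad t=1,\ldots,n\,.
\]
By \eqref{eq:model}, $\rho_t=W_t\,\Xi[H]$ for a constant matrix $W_t$. Its nonzero blocks are $B_t$ and the $d$ matrices $-A_{t,j}B_{t-1}$. For $t=1$, the latter are replaced by the columns $-A_{1,j}u_0$. The absolute entries of $W_t$ therefore sum to at most $NL+dNL^2\le2dNL^2$.

With the convention $B_0p_0=u_0$, the definition \eqref{eq:h} gives
\[
W_t\,\Xi[h]=\frac{B_tp_t-A_tB_{t-1}p_{t-1}}{\mu(x_{<t})}
=\frac{(B_tp_t-u_t)-A_t(B_{t-1}p_{t-1}-u_{t-1})}{\mu(x_{<t})}\,.
\]
Since $\mu(x_{\le t})\le\mu(x_{<t})$, Assumption~\ref{as:decode} and \eqref{eq:contract} give $\E_\mu\|W_t\Xi[h]\|_1\le2\zeta$. By Lemma~\ref{lem:transfer} and \eqref{eq:budget},
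\begin{align}
\E_\mu\big[\chi\,\|\rho_t\|_1\big]\le\gamma\,.
\label{eq:residual}
\end{align}

{\em Step 2: the residuals control the error.}
The vectors $\bar u_t=u_t/\mu(x_{\le t})$ satisfy $r_t\bar u_t=A_t\bar u_{t-1}$ exactly, with $\bar u_0=U_0$. Also $\bar u_n=h_n$ and $U_n=H_n$. Subtracting the two recursions gives, at every $x$,
\begin{align}
H_n-h_n=\sum_{s=1}^nG_s\,\rho_s\,,\qquad G_s=\frac{A_nA_{n-1}\cdots A_{s+1}}{r_s\,r_{s+1}\cdots r_n}\,,
\label{eq:unroll}
\end{align}
where an empty matrix product is the identity. For a {\em fixed} vector $v$, repeated use of \eqref{eq:contract} gives
\begin{align}
\E_\mu\|G_sv\|_1=\sum_{x_{<s}}\mu(x_{<s})\sum_{x_s}\;\sum_{x_{s+1},\ldots,x_n}\|A_n\cdots A_{s+1}v\|_1\le K\|v\|_1\,.
\label{eq:fixed}
\end{align}

We cannot apply this to $\rho_s$ directly, because $\rho_s$ depends on the suffix. However, it always lies in the range of $W_s$, a fixed space of dimension at most $D$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(v_j)$ of this range in the $\ell_1$ norm, and let $\Lambda_s(x)=\sum_j\|G_s(x)v_j\|_1$. Then $\|G_s\rho_s\|_1\le\Lambda_s\|\rho_s\|_1$ at every $x$, and $\E_\mu\Lambda_s\le DK$ by \eqref{eq:fixed}.

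Combining \eqref{eq:unroll}, subadditivity of the square root, Cauchy--Schwarz and \eqref{eq:residual}, we get
\[
\E_\mu\sqrt{\chi\,\|H_n-h_n\|_1}\le\sum_{s=1}^n\sqrt{\E_\mu\Lambda_s\cdot\E_\mu[\chi\|\rho_s\|_1]}\le T\sqrt{DK\gamma}=\frac{\alpha^{3/2}}2\,.
\]
Markov's inequality gives $\mu(\chi=1,\ \|H_n-h_n\|_1>\alpha)\le\alpha/2$. By Lemma~\ref{lem:stop}, $\mu(\chi=0)\le\alpha/2$.
\end{proof}

\noindent{\bf Accuracy.}
Let $\epsilon_n$ be the left side of \eqref{eq:guarantee} at $t=n$, and let $\epsilon_0=0$. For a prefix $x\in\cX^{n-1}$, let $k_n(\cdot\mid x)$ be the true conditional law of $(X_n,\tY_n)$, chosen arbitrarily if $P(x)=0$. Put $\lambda(x)=P(x)/Q(x)$. Then
\[
h_{n,z}(x,a)=K\,\lambda(x)\,k_n(a,z\mid x)\,.
\]

Call $x$ {\em good} if $\|H_n(x,a)-h_n(x,a)\|_1\le\alpha$ for every $a\in\cX$. The last symbol is uniform under $\mu$, so Lemma~\ref{lem:stage} shows that the other prefixes have $Q$-probability at most $K\alpha$. If $x$ is good, the table $v$ in \eqref{eq:kernel} satisfies $\|v(x,a)-h_n(x,a)\|_1\le2\alpha$ for every $a$. Applying Lemma~\ref{lem:norm} to $v/K$ gives $\lambda(x)\,\tv(k_n,\widehat k_n)\le2\alpha$. Therefore
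\[
\sum_x\min\{P(x),Q(x)\}\;\tv\big(k_n(\cdot\mid x),\widehat k_n(\cdot\mid x)\big)\le(K+2)\alpha\,.
\]
Pointwise, $\min\{Pk_n,Q\widehat k_n\}\ge\min\{P,Q\}\min\{k_n,\widehat k_n\}$. The prefix laws are within total variation $\epsilon_{n-1}$, so summing this inequality gives $1-\epsilon_n\ge1-\epsilon_{n-1}-(K+2)\alpha$. By induction, $\epsilon_n\le n(K+2)\alpha\le\epsilon$.

\bigskip\noindent{\bf Time and samples.}
We store $H$ as its list of updates, together with the matrices $\widehat\Sigma_k$ that define each $\chi$. Given $\omega(x)$, we evaluate $H(x)$ by replaying this list. Every update uses only $\omega(x)$ and the current value of $H$ at the same point $x$.

To sample or evaluate $Q$, we move along the sequence and keep the values $q_t(x_t\mid x_{<t})$. Computing $q_n(\cdot\mid x_{<n})$ takes $K$ replays of stage $n$, and all of them reuse the values already kept. The stages therefore do not call one another recursively, and a whole sequence costs $(RL)^{O(1)}$. The same holds for drawing a suffix after a real prefix.

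Cap the loops at the bounds of Lemmas~\ref{lem:trim} and \ref{lem:stop}. The algorithm then estimates $(RL)^{O(1)}$ expectations. Each is the mean of a variable bounded by $(b+1)^2$, drawn from $\mu$ or by splicing, and additive error $\tau/(4D)$ suffices. The samples are fresh, so Hoeffding's inequality applies conditionally on the earlier steps. By a union bound, $(RL)^{O(1)}\log(2/\delta)$ samples make all estimates accurate with probability at least $1-\delta$. \qed

\section{Proof of Theorem \ref{thm:bound} and Remark \ref{rem:holder}}
\label{app:bound}

Increasing $\xi$ preserves \eqref{eq:reverse}, so we may take $\xi=(mR)^{-c}/\sqrt{\log2\kappa L}$. Fix $t$. All expectations below are over $X_{\le t}$. Let $F=u_t/P$ and $\eta=p_t/P=C_t^\top F$ be the two posteriors.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $\E[\eta\eta^\top]$. For $\lambda_i>0$, the functions $w_i=\langle v_i,\eta\rangle/\sqrt{\lambda_i}$ are orthonormal in $L^2(P)$. Set $\lambda=\xi^2/(\kappa^2N)$ and
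\[
B_t=\sum_{i:\,\lambda_i\ge\lambda}\lambda_i^{-1/2}\;\E[w_iF]\;v_i^\top.
\]
Since $\|\E[w_iF]\|_1\le\E|w_i|\le1$, we have $\opn{B_t}_1\le N/\sqrt\lambda=N^{3/2}\kappa/\xi$.

The coordinates of $F$ span a subspace of $L^2(P)$ of dimension at most $m$, and this subspace contains every $w_i$. Extend $\{w_i:\lambda_i\ge\lambda\}$ to an orthonormal basis of it by functions $w'_j$. Expanding $F$ in this basis gives
\[
F-B_t\eta=\sum_jw'_j\;\E[w'_jF]\,.
\]
By Bessel's inequality,
\[
\|\E[w'_j\eta]\|_2^2=\sum_{0<\lambda_i<\lambda}\lambda_i\,\E[w'_jw_i]^2\le\lambda\,.
\]
So \eqref{eq:reverse} gives $\|\E[w'_jF]\|_1\le\kappa\sqrt{N\lambda}+\xi=2\xi$, and hence $\E\|F-B_t\eta\|_1\le2m\xi$.

Assumption~\ref{as:decode} therefore holds with $\zeta=2m\xi$ and with $L$ replaced by $L'=\max\{L,N^{3/2}\kappa/\xi\}$. We have $\log2L'=O(\log2\kappa L+c\log(mR))$. For large enough $c$, the hypothesis of Theorem~\ref{thm:main} is satisfied, and Theorem~\ref{thm:bound} follows.

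For the remark, note that for all $z\ge0$ and $\xi>0$,
\[
\kappa z^\theta\le\xi+\kappa'z\,,\qquad\kappa'=\kappa^{1/\theta}\xi^{1-1/\theta}.
\]
This is checked separately for $z\le(\xi/\kappa)^{1/\theta}$ and for larger $z$. Now take $\xi=(mR\kappa L)^{-c'}$, with $c'$ large enough in terms of $\theta$, and apply Theorem~\ref{thm:bound} with $\kappa'$. \qed

\section{Proof of Theorem \ref{thm:clean}}
\label{app:clean}

We use the following consequence of the analysis of the successive projection algorithm by Gillis and Vavasis \cite{GV14}. Let $m$ vectors of Euclidean norm at most one form a matrix whose $m$-th singular value is at least $s$. Suppose that every point of a finite list is within Euclidean distance $\nu$ of their convex hull, and that each of the vectors is within $\nu$ of a listed point. If $\nu\sqrt m/s^3$ is below an absolute constant, then the algorithm runs in polynomial time and recovers the vectors, up to order, with error $O(\nu/s^2)$ each. For the rows of $C$ we may take $s=1/(\kappa\sqrt m)$.

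\bigskip\noindent{\bf Estimating $C$.}
Apply Theorem~\ref{thm:main} with $B_t=C^{-\top}$, the bound $\max\{L,\kappa\}$, failure probability $1/40$, and an accuracy $\epsilon'$ chosen below. Let $\eta_t=p_t/P$, which lies in the convex hull of the rows of $C$. By \eqref{eq:guarantee}, $\E\|\widehat\eta_t-\eta_t\|_1\le4\epsilon'$.

For each $t$, draw $n_0=\lceil\log(40m)/\pi\rceil$ fresh prefixes and list their values of $\widehat\eta_t$. With probability at least $39/40$, the prefixes include an anchor for every state. At an anchor for $y$, the vector $\eta_t$ is within $2\beta$ of row $y$ in $\ell_1$. By Markov's inequality, with probability at least $39/40$, all the listed values have error at most $160Tn_0\epsilon'$.

We apply the cited result with $\nu=2\beta+160Tn_0\epsilon'$. It returns a row-stochastic matrix $\widehat C$ which, after a relabeling of the states, satisfies $\opn{\widehat C-C}_\infty\le(2m\kappa)^{O(1)}\nu$. Once this is at most $1/(2\kappa)$, we have
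\[
\opn{\widehat C^{-1}}_\infty\le2\kappa\,,\qquad\opn{\widehat C^{-1}-C^{-1}}_\infty\le(2m\kappa)^{O(1)}\nu\,.
\]

\noindent{\bf Item 1.}
The signed measure $\widehat u_t=Q\,\widehat C^{-\top}\widehat\eta_t$ is within $\ell_1$ distance $(2m\kappa)^{O(1)}\nu$ of $u_t$. Sample $x$ from $Q$, and then sample a state from the normalized positive part of $\widehat C^{-\top}\widehat\eta_t(x)$. This vector sums to one, so the resulting law differs from $\widehat u_t$ by twice the negative mass of $\widehat u_t$. That mass is at most the distance from $\widehat u_t$ to $u_t$. Hence the error at most triples.

\bigskip\noindent{\bf Item 2.}
The pairs $(Y_{t-1},Y_t)$ are the states of a generator of the form \eqref{eq:model}, with the same features and the same $L$. Their confusion matrix is $C\otimes C$, whose inverse has norm at most $\kappa^2$. Apply Theorem~\ref{thm:main} again, with accuracy $\epsilon'$ and failure probability $1/40$. Multiply its output by $(\widehat C\otimes\widehat C)^{-\top}$ and take positive parts. For each $t$, this gives a nonnegative function that we can evaluate, within $\ell_1$ distance $\epsilon''=(2m\kappa)^{O(1)}\nu$ of the law of $(X_{\le t},Y_{t-1},Y_t)$.

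For $t=1$, normalize this function over all its arguments. For $t\ge2$, normalize it over $(x_t,y_t)$ for each $(x_{<t},y_{t-1})$. By Lemma~\ref{lem:norm}, each resulting kernel has expected total variation error at most $\epsilon''$ under the true law. By \eqref{eq:model}, the true kernel depends on the past only through $(x_{<t},y_{t-1})$. Running the estimated kernels in sequence therefore gives total error at most $T\epsilon''$.

Finally, choose $\epsilon'=(\epsilon/(2m\kappa T))^c/(160Tn_0)$, so that $\nu\le3(\epsilon/(2m\kappa T))^c$. For large enough $c$, all the smallness conditions above hold and both errors are at most $\epsilon$. The total failure probability is at most $4/40$. \qed

\section{Proof of Theorem \ref{thm:hmm}}
\label{app:hmm}

{\bf Condition 3.}
Let $Y_t=X_{>t}$. A transition emits the first symbol of the state and deletes it. This has the form \eqref{eq:model}, with the $d=K$ indicators of $x_t$ as features and $L=1$. Let $\tY_t$ consist of the first $\min\{\ell,T-t\}$ symbols of $Y_t$, so that $N\le K^\ell$. Samples of $(X_{\le t},\tY_t)$ can be read off from unlabeled sequences.

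The vectors $u_t(x)$ are the rows of the past-by-future matrix, so they span at most $m$ dimensions. For $t<T-\ell$, condition 3 is \eqref{eq:reverse} with $\xi=0$. For $t\ge T-\ell$, the label is the whole state and \eqref{eq:reverse} is immediate. Theorem~\ref{thm:bound} gives the result.

\bigskip\noindent{\bf Condition 1.}
Given $Z_{t+1}$, the past $X_{\le t}$ and the future $X_{>t}$ are independent. Hence the rank is at most $m$. For a weight function $w$, put $v_z=\E[w(X_{\le t})\mathbf 1\{Z_{t+1}=z\}]$. The left side in condition 3 is the norm of the image of $v$ under a stochastic map, so it is at most $\|v\|_1$. The sum on the right side is $\|O^\top v\|_1$, where $O$ is the channel from $Z_{t+1}$ to $(X_{t+1},\ldots,X_{t+\ell})$. So condition 3 holds.

\bigskip\noindent{\bf Condition 2.}
The reversal of a Markov chain is a Markov chain, possibly time-varying. The reversed sequence is thus generated by an HMM that satisfies condition 1. We learn it and reverse the output. \qed

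\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We modify the parity automaton of \cite{KMRRSS94,MR06} so that it occasionally reveals its state and then forgets it. The symbols are pairs $X_t=(a_t,o_t)\in\{\pm1\}^2$. Fix $\sigma\in\{0,1\}^T$, and start with the hidden sign $s_0=1$. At time $t$, draw $a_t$ uniformly, and then proceed as follows.
\begin{itemize}
\item With probability $1/T$, {\em reveal}: set $o_t=s_{t-1}$ and draw $s_t$ uniformly.
\item Otherwise, draw $o_t$ uniformly and set $s_t=s_{t-1}a_t^{\sigma_t}$.
\end{itemize}
Let $P_\sigma$ be the law of the symbols.

\bigskip\noindent{\bf Observability.}
The channel from $s_t$ to $X_{t+1}$ maps $v=(v_+,v_-)$ to a vector of $\ell_1$ norm
\[
\max\{|v_++v_-|,\;|v_+-v_-|/T\}\ge\|v\|_1/T\,.
\]
View the process as an HMM with the eight states $Z_t=(X_t,s_t)$. The channel from $Z_t$ to $(X_t,X_{t+1})$ is a direct sum of four copies of the channel above, so it is $T$-observable.

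\bigskip\noindent{\bf Distance.}
The first reveal occurs at time $t$ with probability $w_t=T^{-1}(1-1/T)^{t-1}\ge1/(eT)$. In that case $o_t=\prod_{i<t}a_i^{\sigma_i}$, and all the other observed signs are independent and uniform, because every later reveal uses a fresh uniform sign. If there is no reveal, all signs are uniform. So the density of $P_\sigma$ with respect to the uniform law is
\[
1+\sum_{t=1}^Tw_t\,\psi_t^\sigma\,,\qquad\psi_t^\sigma=o_t\prod_{i<t}a_i^{\sigma_i}.
\]
Let $\sigma'$ be $\sigma$ with bit $T/2$ flipped. The two densities differ by $(1-a_{T/2})\sum_{t>T/2}w_t\psi_t^\sigma$. Under the uniform law and given all the $a_i$, the $\psi_t^\sigma$ are independent uniform signs. Khintchine's inequality gives
\[
\tv(P_\sigma,P_{\sigma'})\ge\frac12\Big(\frac13\sum_{t>T/2}w_t^2\Big)^{1/2}\ge\frac1{2e\sqrt{6T}}\ge\frac1{14\sqrt T}\,.
\]

\noindent{\bf Statistics.}
Fix $t>T/2$ and $g$ with $|g|\le1$. As $\sigma$ varies, $\psi_t^\sigma$ ranges uniformly over $2^{t-1}\ge2^{T/2}$ orthonormal functions. By Bessel's inequality, the average over $\sigma$ of $|\langle g,\psi_t^\sigma\rangle|$ is at most $2^{-T/4}$. Since $\sum_tw_t\le1$, the average over $\sigma$ of $\sum_j|\E_{P_\sigma}g_j-\E_{P_{\sigma'}}g_j|$ is at most $2M2^{-T/4}$. Some $\sigma$ attains at most this average, and we take $P=P_\sigma$ and $P'=P_{\sigma'}$. \qed

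\end{document}
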